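# Limits of Depth for Dropout Deep Belief Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout and DropConnect regularize deep belief networks (DBNs) by averaging the log-likelihood over random masks. Wang and Klabjan argued that this objective keeps improving as layers are added. We bound how far such improvement can go at any fixed dropping rate. For arbitrarily large $J$, we construct a distribution on $J$ bits which an unregularized DBN fits arbitrarily well with $O(\log^2 J)$ nodes per hidden layer. When masks are applied layer by layer, as in their analysis, a Dropout or DropConnect DBN with two or more hidden layers needs $J^{\Omega(1)}$ nodes in its first hidden layer to come within a small constant of the optimal log-likelihood. This holds for all depths, upper widths and weights. When dropped nodes are instead deleted from the whole network, the same bound holds at every depth except two, where $O(\log^3 J)$ nodes per layer suffice. Under this second convention, a third hidden layer strictly lowers the best attainable likelihood at that width and at every larger one.

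## 1 Introduction

A deep belief network generates data from a restricted Boltzmann machine (RBM) followed by logistic layers. One reason for making it deep is that an extra layer can be initialized to leave the model unchanged, so that the best attainable likelihood cannot fall (Hinton, Osindero, and Teh 2006). Wang and Klabjan (2017) extend this reasoning to Dropout and DropConnect. Their Proposition 4 states that adding nodes or layers continually improves the mask-averaged likelihood. They also propose partial Dropout, which exempts some nodes from being dropped.

A natural question is whether enough layers can recover the likelihood lost to masking. Deep layers can compute error-correcting codes, so one might expect a modest increase in width to be enough. However, the last step of any decoding is performed by a single logistic layer. We show that this step is a bottleneck which no amount of depth removes.

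There is one exception. With exactly two hidden layers, the first hidden layer belongs to the top RBM. If dropped nodes are deleted from that RBM too, the surviving nodes can adapt to the mask. A third layer takes this ability away.

Our contributions, for a fixed dropping rate, are as follows. (1) We construct data for which Dropout networks whose first layer cannot adapt to its mask must be exponentially wider than unregularized or partial Dropout networks. (2) We show that under node deletion, two hidden layers simulate any unregularized two-hidden-layer DBN, with an error exponentially small in the width overhead. (3) We deduce that under node deletion, two is strictly the best depth for our data at all widths above $C\log^3J$. All results concern the population likelihood at the best parameters, and do not depend on a training algorithm.

Section 2 reviews related works. Section 3 defines the models and the data, Section 4 states the likelihood bounds, and Section 5 concludes. Complete proofs are in the supplementary material after the references.

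## 2 Related Works

Dropout, including its RBM version, is due to Srivastava et al. (2014), and DropConnect to Wan et al. (2013). For unregularized models, Sutskever and Hinton (2008) show that narrow deep belief networks are universal. Martens et al. (2013) study what RBMs represent efficiently, and Reinhart and De les Coves (2026) separate deep from shallow Boltzmann machines. The depth comparisons in this literature favor the deeper model.

For feedforward networks with Dropout, Foong et al. (2020) and Manita et al. (2022) prove universal approximation, and Yao (2026) gives upper and lower size bounds for Sobolev classes. Very large depth is known to be a possible source of harm, through the growth of the Dropout penalty (Helmbold and Long 2017) or the loss of all input-output paths (Devlin and Sanders 2025). The loss we exhibit occurs already between two and three hidden layers. We know of no earlier width separation for Dropout DBNs.

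Our proofs borrow from complexity theory. Halfspaces can require exponentially small margins under every feature map (Goldmann, Håstad, and Razborov 1992; Hatami, Hosseini, and Lovett 2020; Sherstov 2021). We need this to remain true on every dense subset of the data, and obtain that from a theorem of Frankl and Rödl (1987). Our reduction to dense subsets is in the spirit of the rectangle argument of Impagliazzo and Williams (2010). It uses a centerpoint property of max-plus convexity; see Gaubert and Meunier (2010) for results of this type.

Our upper bound uses the equidistribution of random subset sums (Impagliazzo and Naor 1996), with extra weights that cancel multiples of the modulus, as in Sherstov (2021). The advantage of an encoder which knows the defective positions goes back to Kuznetsov and Tsybakov (1974).

## 3 DBN Regularization

Fix a retaining probability $p\in(0,1)$ and let $\lambda=\min(p,1-p)$. The letters $c,C$ denote positive constants which depend only on $p$ and may change between occurrences. Logarithms are natural, $\sigma$ is the sigmoid function, and $\star$ is element-wise multiplication.

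### 3.1 Masks

A DBN has a visible layer $v=h^0\in\{0,1\}^J$ and binary hidden layers $h^1,\dots,h^L$. The pair $(h^{L-1},h^L)$ follows an RBM, and each lower layer is drawn from the one above it by a logistic model. For $L=1$ it is an RBM. We consider three ways to mask it.

- **Stacked Dropout.** Each RBM in the stack has its own mask on its upper layer. A dropped node of $h^{L-1}$ still takes part in the top RBM, but sends nothing downward. This is the convention in equation (16) of Wang and Klabjan (2017).
- **Thinned Dropout.** A dropped hidden node is deleted with all its connections, as in the thinned networks of Srivastava et al. (2014). In the top RBM, this conditions the node to be zero.
- **DropConnect.** Individual weights are set to zero.

Nodes or weights are retained independently with probability $p$. The two Dropout conventions agree for $L=1$.

Let $P_m$ be the law of $v$ under mask $m$. For a data distribution $P^*$, the *gap* of a network is
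$$\Delta=\mathbb E_m\,KL(P^*\|P_m).\tag{1}$$
This is the amount by which the mask-averaged log-likelihood falls short of $\mathbb E_{P^*}\log P^*(v)$. We write $\Delta_L(H)$ for the infimum of the gap over networks with $L$ hidden layers of $H$ nodes each.

We call a network *oblivious* if its first hidden layer $h\in\{0,1\}^H$, before masking, is independent of the bottom mask $m$, and the visible nodes are conditionally independent with
$$\Pr(v_j=1\mid h,m)=\sigma\Big(b_j+\sum_i m_{ij}W_{ij}h_i\Big).\tag{2}$$
Here $m_{ij}=m_i$ for Dropout. Stacked Dropout and DropConnect networks are oblivious for $L\ge2$, and thinned networks are oblivious for $L\ge3$. Our lower bounds allow $h$ to have an arbitrary law $\nu$, so they hold for upper layers of any number and size.

### 3.2 The Data Distribution

Let $s$ be a large integer and $R=\lceil2^{s/4}\rceil$. Fix a list $\mathcal A$ of $R^5$ vectors in $\{0,\dots,R-1\}^s$ such that, for $a$ uniform in $\mathcal A$ and all $d\in\{-1,0,1\}^s$,
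$$\Pr(a\cdot d\equiv0 \bmod R)\le R^{-1}+R^{-2}\quad\text{if }d\ne0,\tag{3}$$
$$\big|2\Pr(a\cdot d=0)-\Pr(|a\cdot d|=1)\big|\le3R^{-2}\quad\text{if }\|d\|_1\ge2.\tag{4}$$
A random list has these properties with high probability (Section B).

Let $\mathcal Z=\{0,1\}^s\times\{0,1\}^{8s}$. Each $z=(x,y)\in\mathcal Z$ determines a data point $v(z)$ with two kinds of coordinates.

- There is a *threshold node* for each $a\in\mathcal A$, $r\in\{0,\dots,R-1\}$ and $y'\in\{0,1\}^{8s}$. Its value is $1[a\cdot x\ge r+R(y\cdot y'-s)]$.
- There is a *pair node* for each two-element set $\{z_1,z_2\}\subset\mathcal Z$. Its value is $1[z\in\{z_1,z_2\}]$.

Let $P_s^*$ be uniform on $\mathcal D=\{v(z):z\in\mathcal Z\}$. The number of visible nodes satisfies $2^{17s}\le J\le2^{18s}$. Because of the pair nodes, distinct data points differ in at least $|\mathcal Z|$ coordinates.

## 4 Likelihood Bounds

### 4.1 Upper Bounds

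We first show that thinned Dropout costs little with two hidden layers, for any data.

*Proposition 1.* Let $u\in\{0,1\}^n$ have law $\pi(u)\propto e^{-E(u)}$, where $E$ is a quadratic polynomial. Let $P(v\mid u)$ be a logistic layer whose probabilities are all at least $e^{-\Lambda}$, and let $P$ be the resulting law of $v$. Under thinned Dropout, for every $P^*$ and every $H\ge Cn$,
$$\Delta_2(H)\le KL(P^*\|P)+n(1+\Lambda)e^{-cH/n}.\qquad\square$$

This covers every unregularized two-hidden-layer DBN with $n$ hidden nodes in total. Each bit of $u$ is stored as a sum of large integers which nearly cancel, and the top RBM selects surviving nodes whose sum is $0$ or $1$.

From now on the data distribution is $P_s^*$, and $s$ is sufficiently large in terms of $p$.

*Proposition 2.* (a) Without masks, $\Delta_L(H)=0$ for all $L\ge2$ and $H\ge C\log^2J$. The same holds for partial Dropout with $C\log^2J$ protected nodes per layer.

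(b) Under thinned Dropout, $\Delta_2(H)\le J^C\exp(-cH/\log^2J)$ for all $H$.

(c) Under thinned Dropout, $\Delta_L(H)\le LJ^C\exp(-cH/J)$ for all $H$ and $L\ge3$. $\square$

### 4.2 Lower Bounds

For oblivious Dropout networks of width $J^{o(1)}$, the gap tends to infinity.

*Proposition 3.* Every oblivious Dropout network with $H\ge\log J$ nodes in its first hidden layer satisfies
$$\Delta\ge\frac12\log\frac{\log J}{\log H}-C.\qquad\square$$

The next bound applies at every width, and also covers DropConnect DBNs and Dropout RBMs.

*Proposition 4.* Every oblivious Dropout or DropConnect network, and every Dropout RBM, with $H$ nodes in its first hidden layer satisfies
$$\Delta\ge c\exp(-H/J^{c}).\qquad\square$$

Thus, under the convention of Wang and Klabjan, added layers leave a constant gap whenever $H\le J^c$, although an unregularized or partial Dropout network needs only $O(\log^2J)$ nodes per layer. Proposition 2(c) shows that the form $H/J^{\Theta(1)}$ of the exponent is correct for thinned networks of fixed depth $L\ge3$.

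Comparing Proposition 2(b) with Propositions 3 and 4 gives the following.

*Corollary 1.* Under thinned Dropout, for a sufficiently large $C$ and every $H\ge C\log^3J$,
$$\Delta_2(H)<\inf_{L\ne2}\Delta_L(H).$$
At $H=\lceil C\log^3J\rceil$ we have $\Delta_2(H)\le1/J$, while $\Delta_L(H)\ge(\frac12-o(1))\log\log J$ for all $L\ge3$. Both statements remain true if the deeper networks have upper layers of arbitrary sizes. $\square$

The first statement includes the range $J\le H^1\le H^2\le\cdots$ considered by Wang and Klabjan. Their monotonicity statement therefore cannot be extended to thinned networks, even if all layers are retrained jointly.

## 5 Conclusion

We have shown that depth cannot in general compensate for Dropout or DropConnect in a DBN, and that under node deletion a third hidden layer can force an exponential increase in width. The example is constructed for this purpose, and we have not optimized the exponent in $J^c$. For stacked masks, we bound the total benefit of depth but do not decide whether the best likelihood is monotone in depth. That question remains open, as does the behavior of the one-layer DropConnect RBM on our data.

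## References

- Devlin, F., and Sanders, J. 2025. Dropout neural network training viewed from a percolation perspective. arXiv:2512.13853.
- Foong, A.; Burt, D.; Li, Y.; and Turner, R. 2020. On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*.
- Frankl, P., and Rödl, V. 1987. Forbidden intersections. *Trans. AMS* 300.
- Gaubert, S., and Meunier, F. 2010. Carathéodory, Helly and the others in the max-plus world. *Discrete Comput. Geom.* 43.
- Goldmann, M.; Håstad, J.; and Razborov, A. 1992. Majority gates vs. general weighted threshold gates. *Comput. Complexity* 2.
- Hatami, H.; Hosseini, K.; and Lovett, S. 2020. Sign rank vs discrepancy. *CCC*.
- Helmbold, D., and Long, P. 2017. Surprising properties of dropout in deep networks. *COLT*.
- Hinton, G.; Osindero, S.; and Teh, Y. 2006. A fast learning algorithm for deep belief nets. *Neural Comput.* 18.
- Impagliazzo, R., and Naor, M. 1996. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology* 9.
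- Impagliazzo, R., and Williams, R. 2010. Communication complexity with synchronized clocks. *CCC*.
- Kuznetsov, A., and Tsybakov, B. 1974. Coding in a memory with defective cells. *Probl. Inf. Transm.* 10.
- Manita, O.; Peletier, M.; Portegies, J.; Sanders, J.; and Senen-Cerda, A. 2022. Universal approximation in dropout neural networks. *JMLR* 23.
- Martens, J.; Chattopadhyay, A.; Pitassi, T.; and Zemel, R. 2013. On the representational efficiency of restricted Boltzmann machines. *NIPS*.
- Reinhart, T., and De les Coves, G. 2026. Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731.
- Rogozin, B. 1961. An estimate for concentration functions. *Theory Probab. Appl.* 6.
- Sherstov, A. 2021. The hardest halfspace. *Comput. Complexity* 30.
- Srivastava, N.; Hinton, G.; Krizhevsky, A.; Sutskever, I.; and Salakhutdinov, R. 2014. Dropout: A simple way to prevent neural networks from overfitting. *JMLR* 15.
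- Sutskever, I., and Hinton, G. 2008. Deep, narrow sigmoid belief networks are universal approximators. *Neural Comput.* 20.
- Tsybakov, A. 2009. *Introduction to Nonparametric Estimation*. Springer.
- Wan, L.; Zeiler, M.; Zhang, S.; LeCun, Y.; and Fergus, R. 2013. Regularization of neural networks using DropConnect. *ICML*.
- Wang, B., and Klabjan, D. 2017. Regularization for unsupervised deep neural nets. *AAAI*. arXiv:1608.04426.
- Yao, J.-H. 2026. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253.

## Supplementary Material

Besides standard tail bounds and Pinsker's inequality, we use three published results. The *density* of a subset of a cube is its uniform measure.

- **Frankl–Rödl** (1987, two-family version). There is an absolute $c_1>0$ with the following property. If $s\le l\le2s$ is an integer, and $Y,Y'\subset\{0,1\}^{8s}$ satisfy $y\cdot y'\ne l$ for all $y\in Y$ and $y'\in Y'$, then the product of their densities is at most $2^{-c_1s}$.
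- **Kolmogorov–Rogozin** (Rogozin 1961). There is an absolute $C_0\ge1$ with the following property. If $|w_1|,\dots,|w_k|\ge\tau>0$ and the $m_i$ are independent $Ber(p)$, then $\sum m_iw_i$ lies in any given closed interval of length $\tau/2$ with probability at most $C_0/\sqrt{\lambda k}$.
- **Bretagnolle–Huber** (Tsybakov 2009, Lemma 2.6). For any distributions $P,P'$, we have $\sum_v\min(P(v),P'(v))\ge\frac12e^{-KL(P\|P')}$.

We also use an elementary *smoothness fact*. The sum of two independent variables, each uniform on $Q$ consecutive integers, has a mass function which changes by at most $Q^{-2}$ between consecutive integers. Adding an independent integer variable preserves this property.

### A Proofs of the Upper Bounds

*Lemma 1.* Let $\rho\in(0,1)$. There is $c_\rho>0$ such that, for all large $\ell$, some $\omega\in\mathbb Z^\ell$ has the following property. Let $S$ contain each index independently with probability $\rho$, and let $N_S(\theta)$ count the subsets of $S$ with $\omega$-sum $\theta$. Then with probability at least $1-e^{-c_\rho\ell}$,
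$$|\log(N_S(1)/N_S(0))|\le e^{-c_\rho\ell}.$$

*Proof.* Let $A$ be a large integer depending on $\rho$. Put $d=\lfloor\ell/(2A+1)\rfloor$ and $Q=\lceil e^{\rho d/100}\rceil$. Choose $d$ *fine* entries of $\omega$ independently and uniformly from $\{0,\dots,Q-1\}$. Let $Ad$ entries equal $Q$ and $Ad$ entries equal $-Q$. The remaining entries are zero and do not affect the ratio.

Except with probability $e^{-\Omega(d)}$, the set $S$ contains $k\ge\rho d/2$ fine indices and $n_\pm$ indices with entry $\pm Q$, where $|n_\pm-\rho Ad|\le d$. Fix such an $S$. Let $F(\theta)$ be the fraction of its $2^k$ fine subsets which have sum $\theta$. By Vandermonde's identity, up to a common factor,
$$N_S(\theta)=\sum_{t=0}^dF(tQ+\theta)B_t,\qquad B_t=\binom{n_++n_-}{n_++t},\qquad\theta=0,1.$$
We have $B_{t+1}/B_t=(n_--t)/(n_++t+1)=1+O(1/(\rho A))$. So $\max B_t/\min B_t\le Q^{1/4}$ for large $A$.

The sums of distinct nonempty fine subsets are uniform and pairwise independent modulo $Q$. Hence $\sum_tF(tQ)$ has mean at least $1/Q$ and variance at most $2^{-k}/Q$. It is at least $1/(2Q)$ except with probability $4Q2^{-k}$.

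Next, expand $(F(\theta+1)-F(\theta))^2$ as an average over pairs $X,X'$ of fine subsets. Suppose both $X\setminus X'$ and $X'\setminus X$ have at least two elements. Conditionally on the entries in $X\cap X'$, the two factors are independent, so the smoothness fact bounds the expected term by $Q^{-4}$. The other pairs form a fraction at most $2(1+k/3)(3/4)^k\le Q^{-4}$. Thus $\mathbb E|F(\theta+1)-F(\theta)|\le2Q^{-2}$. By Markov's inequality,
$$\sum_{t=0}^d|F(tQ+1)-F(tQ)|\le Q^{-3/2}$$
except with probability $2(d+1)Q^{-1/2}$.

Together these bounds give $|N_S(1)/N_S(0)-1|\le2Q^{-1/4}$, except with probability $e^{-\Omega(d)}$ over $S$ and $\omega$. By averaging, some fixed $\omega$ does as well. $\square$

*Proof of Proposition 1.* Apply Lemma 1 with $\rho=p^2$ and $\ell=\lfloor H/n\rfloor$. Form $n$ disjoint blocks of $\ell$ hidden nodes, and let $u_k(h)$ be the inner product of $\omega$ with block $k$ of $h$. Since $u(h)$ is linear in $h$, we may use $P(v\mid u(h^1))$ as the bottom layer. Write
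$$E(u(h))+M\sum_ku_k(h)(u_k(h)-1)=h^T\Theta h+\beta^Th+\text{const},$$
and give the top RBM the energy
$$(h^1)^T\Theta h^2+\beta^Th^1+M'\sum_i\big(h_i^1+h_i^2-2h_i^1h_i^2\big).$$

Both penalties are nonnegative, and both vanish at the all-zero state, which every mask allows. Letting $M'\to\infty$ forces $h^1=h^2$. An index can then be active only if it is retained in both layers, which has probability $p^2$. Let $S_k$ be the set of such indices in block $k$. Letting $M\to\infty$ next forces $u(h^1)\in\{0,1\}^n$, with limiting law
$$\pi_m(u)\propto\pi(u)\prod_kN_{S_k}(u_k).$$

With probability at least $1-ne^{-c_\rho\ell}$, all blocks satisfy the conclusion of Lemma 1. Then $\pi_m\ge\pi\exp(-ne^{-c_\rho\ell})$ pointwise, so the limiting divergence is at most $KL(P^*\|P)+ne^{-c_\rho\ell}$. For every other mask it is at most $\Lambda$. Averaging over the finitely many masks proves the claim. $\square$

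*Proof of Proposition 2.* Encode $z$ as $u=(z_kz_l)_{k\le l}$, which has $n=O(\log^2J)$ bits. The standard product penalty
$$\sum_{k<l}\big(u_{kk}u_{ll}-2(u_{kk}+u_{ll})u_{kl}+3u_{kl}\big)$$
is nonnegative on binary vectors and vanishes exactly on these encodings. Taking $E$ to be a growing multiple of it makes $z$ uniform in the limit.

Each coordinate satisfies $v_j(z)=1[\kappa_j(u)\ge0]$ for an integer affine function $\kappa_j$ with $|\kappa_j|\le J$ on $\{0,1\}^n$. For a pair node, $\kappa_j$ is minus the product of the Hamming distances from $z$ to $z_1$ and $z_2$. Give node $j$ the logit $\mu(2\kappa_j+1)$, where $\mu\ge1$. In the limit, $KL(P_s^*\|P)\le Je^{-\mu}$, and we may take $\Lambda=4\mu J^2$.

(a) Use the top RBM above with $\ell=1$ and $\omega=1$. Let the lower hidden layers copy $u$ with weights tending to infinity, and let $\mu\to\infty$. Under partial Dropout, use only protected nodes and give all others zero weights.

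(b) Apply Proposition 1 with $\mu=H/n$. If $H<Cn$, it suffices that the network with all parameters zero has gap at most $J\log2$.

(c) By the same trivial bound, we may assume $H\ge J$. Keep the top RBM of (b). Let each lower hidden layer hold $\mu=\lfloor H/J\rfloor$ copies of each $v_j$. These are computed from $u$ in layer $L-2$, and as the OR of the surviving copies in each layer below it. The visible logit is $\mu(2N_j-1)$, where $N_j$ counts the active surviving copies in $h^1$.

If all blocks satisfy Lemma 1 and every group of copies has a survivor, the divergence is at most $ne^{-c\mu}+Je^{-\mu}$. The remaining masks have probability at most $ne^{-c\mu}+LJ(1-p)^\mu$ and divergence at most $3J\mu^2$. $\square$

### B Margins on Dense Subsets

To obtain the list $\mathcal A$, draw its $R^5$ members independently and uniformly. For a uniform vector $a$, the probability in (3) is $1/R$, and the expression in (4) is at most $2R^{-2}$ by the smoothness fact. By Hoeffding's inequality, each empirical average deviates by more than $R^{-2}$ with probability at most $2e^{-2R/9}$. A union bound over $d$ gives (3) and (4).

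Put $K=2^{c_0s}$, where $0<c_0<\min(1/16,c_1/2)$ is fixed. A *feature pair* $(U,f)$ consists of a set $U$ and a map $f$ from $U$ into the unit ball of a Euclidean space. A function $\psi:U\to\{0,1\}$ is *easy* on this pair if some $w$ with $\|w\|\le1$ and some $\beta\in\mathbb R$ satisfy
$$(2\psi(z)-1)\big(\langle w,f(z)\rangle+\beta\big)\ge1/K\quad\text{for all }z\in U.$$
We may always take $|\beta|\le2$. Both lower bounds will follow by contradicting the next lemma.

*Lemma 2.* Given at most $K$ feature pairs whose sets $U\subset\mathcal Z$ have density at least $1/K$, some threshold node is easy on none of them.

*Proof.* It suffices to show that, on a single pair, the fraction of easy threshold nodes is less than $1/K$.

*Step 1: one fiber.* Let $(V,f)$ be a feature pair with $V\subset\{0,1\}^s$ and $|V|\ge(s+1)R^2$. We claim that for uniform $(a,r)$,
$$\Pr\big(1[a\cdot x\ge r+kR]\text{ is easy for all }0\le k<s\big)\le\xi:=30K\sqrt{s/R}.\tag{5}$$

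Let $F(\theta)$ be the fraction of $x\in V$ with $a\cdot x=\theta$, and let $G=R\sum_{k=0}^{s-1}F(r+kR)$. Then $\mathbb EG=1$, and (3) gives
$$\mathbb EG^2\le R\big(|V|^{-1}+R^{-1}+R^{-2}\big)\le1+2/R.$$
Hence $\Pr(G<1/2)\le8/R$.

Put $\tilde f=(f,1)$ and
$$D(\theta)=\frac1{|V|}\sum_{x\in V}\tilde f(x)\big(1[a\cdot x=\theta]-1[a\cdot x=\theta-1]\big).$$
If the threshold $\theta$ is easy, taking the inner product with $(w,\beta)$ gives $F(\theta)\le3K\|D(\theta)\|$. Writing $d=x-x'$, we also have
$$\mathbb E_a\sum_{\theta\in\mathbb Z}\|D(\theta)\|^2=\frac1{|V|^2}\sum_{x,x'}\langle\tilde f(x),\tilde f(x')\rangle\big(2\Pr(a\cdot d=0)-\Pr(|a\cdot d|=1)\big)\le\frac{10}{R^2}.$$
Here we used (4), and the fact that pairs with $\|d\|_1\le1$ form a fraction at most $R^{-2}$. By Cauchy–Schwarz, $\mathbb E_a\sum_{\theta=0}^{sR-1}\|D(\theta)\|\le\sqrt{10s/R}$.

On the event in (5) we have $G\le3KR\sum_k\|D(r+kR)\|$. The right side has mean at most $3K\sqrt{10s/R}$. So the event has probability at most $8/R+6K\sqrt{10s/R}\le\xi$.

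*Step 2: all fibers.* Let $U$ have density at least $1/K$. Let $Y$ be the set of $y$ whose fiber $\{x:(x,y)\in U\}$ has density at least $1/(2K)$. Then $Y$ has density at least $1/(2K)$, and (5) applies to each of these fibers.

For all but a fraction $2\xi$ of the pairs $(a,r)$, at least half of the $y\in Y$ have some $k$ for which $r+kR$ is not easy on their fiber. Fix such an $(a,r)$. A single value of $k$ then serves for a set $Y_k$ of density at least $1/(4Ks)$.

If the node $(a,r,y')$ is easy on $(U,f)$, it is easy on each fiber, and so $y\cdot y'\ne s+k$ for all $y\in Y_k$. By Frankl–Rödl, such $y'$ have density at most $4Ks2^{-c_1s}$. The fraction of easy threshold nodes is therefore at most $2\xi+4Ks2^{-c_1s}<1/K$. $\square$

The next lemma supplies the dense subsets.

*Lemma 3.* Let $X$ be a finite set with a nonzero measure $\nu$. Let $h_i(x)>0$ for $x\in X$ and $i$ in a finite set $S$, and let $k\le|S|$. There are sets $X_I\subset X$, indexed by tuples $I=(i_1,\dots,i_k)$ of distinct elements of $S$, with two properties.

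1. Each set satisfies $\nu(X_I)\ge|S|^{-k}\nu(X)$.
2. For every nonnegative vector $w$ there is an $I$ such that, for all $x\in X_I$, the indices $i_1,\dots,i_k$ give the $k$ largest products $w_ih_i(x)$, in nonincreasing order.

*Proof.* Normalize $\nu$, and first let $k=1$. The function
$$\Psi(\gamma)=\mathbb E_\nu\max_{i\in S}\big(\log h_i(x)-\gamma_i\big)+\frac1{|S|}\sum_i\gamma_i$$
is unchanged by adding a constant to all $\gamma_i$, and tends to infinity on the subspace $\sum\gamma_i=0$. So it has a minimizer. At this minimizer, let $X_i$ be the set of $x$ for which $i$ attains the maximum, ties included.

Lowering $\gamma_i$ by a small $\epsilon$ changes $\Psi$ by $\epsilon(\nu(X_i)-1/|S|)$. Hence $\nu(X_i)\ge1/|S|$. Given $w$, choose $i$ to maximize $w_ie^{\gamma_i}$. On $X_i$ this index also maximizes $h_i(x)e^{-\gamma_i}$, and therefore the product.

For larger $k$, repeat the construction inside each $X_i$ with $S\setminus\{i\}$. $\square$

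### C Proof of Proposition 3

Here and in Section D, we average out the upper masks of an oblivious network. By convexity this cannot increase the gap. So $h$ has a fixed law $\nu$, and $m$ denotes the bottom mask. We write $\varepsilon_j(z)=2v_j(z)-1$.

We first record two bounds for any product distribution on $\{0,1\}^J$. Let $v^\circ$ be a mode and $\hat v$ a data point nearest to it. Changing one coordinate of a data point toward $v^\circ$ gives a point outside $\mathcal D$ which is at least as likely, and no point arises twice in this way. Every data point other than $\hat v$ allows at least $|\mathcal Z|/2$ such changes. Therefore
$$\Pr(v\ne v^\circ)\le2\Pr(v\notin\mathcal D),\qquad\Pr(v\in\mathcal D\setminus\{\hat v\})\le2/|\mathcal Z|.\tag{6}$$

Let $\alpha=\frac12e^{-\Delta}$, and let $k$ be the least integer with $C_0/\sqrt{\lambda k}<\alpha/12$. Since $k\le Ce^{2\Delta}$, it suffices to prove $k\log H\ge c_0s/4$. Suppose otherwise.

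Add $k$ hidden nodes with zero weights which always equal $1$ before masking, and put $H'=H+k$. We have $\alpha^{-2}\le k\le s\le H$. Hence, for large $s$,
$$288\,\alpha^{-3}(4H'/\lambda)^k\le288\,s^{3/2}H^{2k}\le K.\tag{7}$$

*Step 1: a deterministic bottom layer.* Let $g=h\star m$. Let $\hat v(g)$ be a data point nearest to a mode of $v$ given $g$. Let $\mathcal D_0$ consist of the data points which $\hat v(g)$ takes with probability at most $4/(\alpha|\mathcal Z|)$. This excludes at most a fraction $\alpha/4$ of $\mathcal D$.

By convexity, $KL(P_s^*\|\mathbb E_mP_m)\le\Delta$. So Bretagnolle–Huber gives $\Pr(v\in\mathcal D_0)\ge3\alpha/4$, and (6) gives $\Pr(v=\hat v(g)\in\mathcal D_0)\ge\alpha/2$.

A logistic node is a threshold gate with independent logistic noise added to its bias. Fix a value of the noise which causes no ties and keeps the last probability at least $\alpha/2$, and absorb it into $b$. Then $v=\phi(g)$, where
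$$\phi_j(g)=1[b_j+W_{\cdot j}\cdot g>0].$$
Perturb $W$ so that it has no zero entries, leaving the maps $\phi$ and $\hat v$ as they are.

*Step 2: nearby states give the same data point.* Let $d\in\{-1,0,1\}^{H'}$ have at most $k$ nonzero entries. Call $(z,z')$ a *$d$-transition* if $z\ne z'$ and there are binary states $g$ and $g+d$ with $\phi(g)=v(z)$ and $\phi(g+d)=v(z')$.

Any two $d$-transitions $(z_1,z_1')$ and $(z_2,z_2')$ share a point. Otherwise, the pair node of $\{z_1',z_2\}$ would switch on in the first and off in the second, although its input changes by the same amount in both. So deleting at most two data points destroys all $d$-transitions.

Doing this for every $d$ deletes at most $2(2H'+1)^k\le K$ points from $\mathcal D_0$. Call the remaining set $\mathcal D_1$, and call $g$ *valid* if $\phi(g)=\hat v(g)\in\mathcal D_1$. The deletions cost probability at most $4K/(\alpha|\mathcal Z|)\le\alpha/6$. We thus have three properties.

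- (V1) The state $g$ is valid with probability at least $\alpha/3$.
- (V2) The valid states with any given value of $\phi$ have total probability at most $4/(\alpha|\mathcal Z|)$.
- (V3) Valid states at Hamming distance at most $k$ have the same value of $\phi$.

*Step 3: the feature pairs.* Let $X$ be the set of $h$ in the support of $\nu$ for which $h\star m$ is valid with probability at least $\alpha/6$. By (V1), $\nu(X)\ge\alpha/6$.

Apply Lemma 3 to $X$ with all $H'$ nodes, replacing the zeros of $h$ by a positive number smaller than every ratio $|W_{ij}/W_{i'j}|$. Each $h$ has at least $k$ active nodes. So for every visible node $j$ there is a tuple $I$ with the following property, where $\tau=|W_{i_kj}|$. For all $h\in X_I$, the nodes of $I$ are active and have $|W_{ij}|\ge\tau$, while all other active nodes have $|W_{ij}|\le\tau$.

For each tuple $I$ and binary patterns $\zeta,\zeta'$ supported on $I$, define $U_{I,\zeta,\zeta'}$ as the set of $z$ for which there is a binary vector $g$ such that

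- $g$ vanishes on $I$, and $g\le h$ for some $h\in X_I$;
- $g+\zeta$ and $g+\zeta'$ are both valid with value $v(z)$.

Choose one such $g$ and set $f(z)=g/\sqrt{H'}$. This defines at most $(4H')^k\le K$ feature pairs, without reference to $j$.

*Step 4: every visible node is easy on a dense pair.* Fix $j$, with its $I$ and $\tau$, and let $h\in X_I$. With probability at least $\alpha/12$ over the mask outside $I$, the patterns on $I$ which give a valid state have probability at least $\alpha/12$. By Kolmogorov–Rogozin, two of these patterns then satisfy
$$|W_{\cdot j}\cdot(\zeta-\zeta')|>\tau/2.$$

A single pair $(\zeta,\zeta')$ serves for a share $4^{-k}$ of these cases, and the mask on $I$ equals $\zeta$ with probability at least $\lambda^k$. When this happens, (V3) shows that the state is valid with value $v(z)$ for some $z\in U_{I,\zeta,\zeta'}$. By (V2) and (7), this set has density at least
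$$\frac{\alpha}{6}(H')^{-k}\cdot\frac\alpha{12}\cdot4^{-k}\lambda^k\cdot\frac\alpha4\ge\frac1K.$$

For $z$ in this set and its chosen $g$, the inputs to node $j$ at $g+\zeta$ and $g+\zeta'$ both have sign $\varepsilon_j(z)$, and they differ by more than $\tau/2$. Averaging them gives
$$\varepsilon_j(z)\Big(b_j+\tfrac12W_{\cdot j}\cdot(\zeta+\zeta')+W_{\cdot j}\cdot g\Big)\ge\tau/4.$$
Clipping the weights to $[-\tau,\tau]$ does not change $W_{\cdot j}\cdot g$. Dividing by $\tau H'$ therefore gives a unit-ball representation with margin $1/(4H')\ge1/K$.

Every visible node is thus easy on one of at most $K$ pairs of density at least $1/K$. This contradicts Lemma 2. $\square$

### D Proof of Proposition 4

For an integer $t\ge1$, call $(b,W)$ *$t$-robust* if there are a set $U\subset\mathcal Z$ of density at least $1/2$ and vectors $h(z)\in[0,1]^H$ such that, for all $z\in U$ and all $j$,
$$\Pr_m\Big[\varepsilon_j(z)\Big(b_j+\sum_im_iW_{ij}h_i(z)\Big)\le0\Big]<\frac{\lambda^{t+1}}8.\tag{8}$$
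Here the $m_i$ are independent $Ber(p)$. We show that robustness requires a large width, and then that a small gap implies robustness.

*Lemma 4.* There is an absolute $c_2>0$ such that $t$-robustness implies $H\ge t2^{c_2s}$.

*Proof.* Put $k_0=\lceil60/c_0\rceil$, $c_2=c_0/(2k_0)$ and $M=\sqrt K$. Suppose that $H<t2^{c_2s}$.

*Step 1: a deterministic form of (8).* Any sum $X=\sum w_i(m_i-p)$ satisfies $\mathbb EX^4\le(\mathbb EX^2)^2/(p(1-p))$. Hölder's inequality gives $(\mathbb E|X|)^2\ge p(1-p)\mathbb EX^2$. Since $X$ is centered, Cauchy–Schwarz gives $(\mathbb E|X|)^2\le4\Pr(X\le0)\mathbb EX^2$. Hence $\Pr(X\le0)\ge\lambda/8$.

It follows that for all $z\in U$ and all $j$,
$$\varepsilon_j(z)\Big(b_j+\sum_i\mu_iW_{ij}h_i(z)\Big)>0\tag{9}$$
whenever $\mu\in[0,1]^H$ differs from $(p,\dots,p)$ in at most $t$ places. Indeed, if those entries are binary, the mask matches them with probability at least $\lambda^t$, so a violation of (9) would contradict (8). The general case follows by convexity.

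We must have $t<H$, since otherwise $\mu=0$ would make all $v(z)$ with $z\in U$ equal. Condition (9) amounts to finitely many strict inequalities. We may therefore perturb $W$ and $h$ so that, for each $(z,j)$, the terms $T_i=|W_{ij}|h_i(z)$ are positive and distinct.

*Step 2: sampling nodes.* We find a set $S$ of at most $s^3H/t$ nodes and an integer $k\le k_0$ with the following property. For every $(z,j)$, the $k$-th largest term within $S$ has rank between $t/M$ and $t$ among all $H$ terms.

If $t\le s^2$, take all nodes and $k=1$. Otherwise take $k=k_0$, and include each node independently with probability $s^2/t$. The size bound fails with probability at most $1/s$. For a given $(z,j)$, fewer than $k$ of the top $t$ terms are sampled with probability at most $e^{-s^2/8}$. At least $k$ of the top $\lfloor t/M\rfloor$ terms are sampled with probability at most $(s^2/M)^k\le s^{2k}2^{-30s}$. There are at most $2^{27s}$ pairs $(z,j)$, so a suitable $S$ exists.

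Now $|S|^k\le s^{3k_0}\sqrt K\le K/2$. Lemma 3, applied to $U$ and $S$, gives at most $K$ sets $U_I$, each of density at least $1/K$.

*Step 3: clipping.* Fix $j$, and take the tuple $I$ given by Lemma 3 for the vector $(|W_{ij}|)_{i\in S}$. For $z\in U_I$, put $\tau=T_{i_k}$. The set $B=\{i:T_i\ge\tau\}$ has between $t/M$ and $t$ elements. Define
$$\Gamma(z)=\operatorname{sgn}(b_j)\min(|b_j|/\tau,2H)+p\sum_{i=1}^H\operatorname{sgn}(W_{ij})\min(T_i/\tau,1).$$
We claim that
$$\varepsilon_j(z)\Gamma(z)\ge\lambda t/M.\tag{10}$$

Let $\Gamma'$ be the same expression with first term $b_j/\tau$. Then $\tau\Gamma'$ is the bracket in (9), with $\mu_i=p\tau/T_i$ on $B$ and $\mu_i=p$ elsewhere. For each $i\in B$, move $\mu_i$ to $0$ if $\varepsilon_j(z)W_{ij}>0$, and to $1$ otherwise. Each move lowers the left side of (9) by at least $\lambda\tau$, and that side stays positive. Hence $\varepsilon_j(z)\Gamma'>\lambda|B|$.

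If $\Gamma\ne\Gamma'$, both have the sign of $b_j$, and $|\Gamma|\ge H>t$. So (10) holds in either case.

*Step 4: the feature pairs.* We use the standard dyadic factorization of comparisons. Set $h_0(z)=1$. For each $i\in\{0,\dots,H\}$, list $U_I$ in decreasing order of the ratio $h_i(z)/h_{i_k}(z)$. Let $\Phi_i(z)$ be the indicator vector of the $9s+1$ dyadic intervals of $\{0,\dots,2^{9s}-1\}$ which contain the position of $z$.

An initial segment of the list is a disjoint union of at most $9s+1$ dyadic intervals. A nondecreasing $[0,1]$-valued function of the ratio is an average of indicators of initial segments. It therefore equals $\langle w_i,\Phi_i(z)\rangle$ for some $w_i$ with $\|w_i\|^2\le9s+1$.

The terms of $\Gamma$ are such functions, with a coefficient of absolute value at most $2H$ for $i=0$ and at most $1$ otherwise. Define the unit vector
$$f(z)=\frac{\big(\sqrt{2H}\,\Phi_0(z),\Phi_1(z),\dots,\Phi_H(z)\big)}{\sqrt{3H(9s+1)}},$$
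which depends on $I$ but not on $j$. Then $\Gamma(z)=3H(9s+1)\langle w,f(z)\rangle$ for some $w$ with $\|w\|\le1$. By (10), node $j$ has margin at least
$$\frac{\lambda t}{3HM(9s+1)}\ge\frac1K$$
on $(U_I,f)$. Since $j$ was arbitrary, this contradicts Lemma 2. $\square$

To prove Proposition 4, put $t=\lfloor H2^{-c_2s}\rfloor+1$. By Lemma 4, $(b,W)$ is not $t$-robust. Let $\delta$ be the mask-averaged total variation distance between $P_s^*$ and $P_m$. Pinsker's and Jensen's inequalities give $\Delta\ge2\delta^2$, so it remains to bound $\delta$ from below.

*Dropout RBMs.* With hidden biases $b'_i$, we have $P_m(v)\propto e^{F_m(v)}$ for the convex function
$$F_m(v)=b\cdot v+\sum_im_i\log\big(1+e^{b_i'+W_{i\cdot}v}\big).$$
Set $h_i(z)=\sigma(b_i'+W_{i\cdot}v(z))$. The bracket in (8) is then $\partial_jF_m(v(z))$.

If the event in (8) occurs, convexity shows that flipping coordinate $j$ of $v(z)$ does not lower its probability. The data point and this neighbor together contribute at least $1/|\mathcal Z|$ to $\|P_s^*-P_m\|_1$. These pairs of points are disjoint for different $z$.

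So, for uniform $z$, the event occurs for some $j$ with probability at most $2\delta$. For at least half of the $z$, this probability is at most $4\delta$. Since robustness fails, $\delta\ge\lambda^{t+1}/32$.

*Oblivious networks.* By continuity of the gap in $b$, we may assume that no argument of $\sigma$ in (2) is zero. Let $\phi(h,m)$ be the mode of $v$ given $(h,m)$. By (6), $\Pr(v\ne\phi)\le2\delta$. So the law of $\phi$ given $m$ is, on average over $m$, within $3\delta$ of $P_s^*$.

We claim that some function $\bar v(h)$ satisfies
$$\Pr\big(\phi(h,m)\ne\bar v(h)\big)\le\eta,\qquad\eta=\begin{cases}6\delta&\text{for DropConnect,}\\3HJ\delta/\lambda&\text{for Dropout.}\end{cases}\tag{11}$$

For DropConnect, the coordinates of $\phi$ are independent given $h$. Take $\bar v(h)$ to be their mode and apply (6) again.

For Dropout, let $q_j(m)=\Pr_h(\phi_j(h,m)=1)$. The coordinate $\phi_j$ is monotone in $m_i$, in a direction determined by the sign of $W_{ij}$ alone. The probability that switching $m_i$ changes $\phi_j$ is therefore
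$$\mathbb E_m\big|q_j(m^{i\to1})-q_j(m^{i\to0})\big|\le\frac1\lambda\,\mathbb E_m\big|q_j(m)-P_s^*(v_j=1)\big|\le\frac{3\delta}\lambda.$$
Replace $m$ by an independent copy $m'$, one coordinate at a time. A union bound gives $\Pr(\phi(h,m)\ne\phi(h,m'))\le\eta$. Fixing a suitable $m'$ proves (11).

Suppose that $4\eta<\lambda^{t+1}/8$. The law of $\bar v(h)$ is then within $3\delta+\eta\le1/4$ of $P_s^*$. With probability at least $3/4$ over $h$, the conditional error in (11) is at most $4\eta$. The values $\bar v(h)$ of these $h$ thus include at least half of the data points, and each such $h$ satisfies (8) for its data point. This would make $(b,W)$ $t$-robust. Hence $\eta\ge\lambda^{t+1}/32$.

*Conclusion of the proof.* For Dropout RBMs and oblivious DropConnect networks, we have shown $\delta\ge\lambda^{t+1}/192$. For large $s$ this gives
$$\Delta\ge c\exp(-H2^{-c_2s/2}),$$
which is the claim because $J\le2^{18s}$.

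For oblivious Dropout networks we have the same bound with an extra factor $(HJ)^{-2}$. By Proposition 3, there is $c_3>0$ depending on $p$ such that $\Delta\ge1$ whenever $H\le J^{c_3}$; if $H<\log J$, first add nodes with zero weights. For $H>J^{c_3}$ we have $2\log(HJ)\le H/J^{c_3/2}$, so the extra factor is absorbed by decreasing $c$. This proves Proposition 4. $\square$
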